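# A Direct Proof of the Completeness of Inverse Entailment for Horn Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muggleton has shown that *Inverse Entailment* (IE) with an enlarged bottom set is complete for Horn theories. More precisely, suppose that a Horn theory $B$ is consistent with the negation of an example clause $E$. Then IE derives every clause $H$ which makes the two inconsistent and leaves their Herbrand base unchanged. His proof passes through the model intersection property of definite programs, its extension to Horn theories, and the existence of least models. The present paper proves the same theorem directly from the definitions, in three short steps and with no lemmas. The only step that uses the Horn assumption is one application of modus ponens. That step is classical, and the contribution is the shorter derivation.

## 1 Introduction

In [6] Muggleton enlarges the bottom set of *Inverse Entailment* (IE) [5], in response to the incompleteness found by Yamamoto [9]. He proves that the revised method is complete for Horn background theories and for hypothesis clauses which add nothing to the Herbrand base. The argument has four stages:

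1. The model intersection property of definite programs is quoted.
2. It is extended to Horn theories by contradiction, with definite clauses and goals treated separately.
3. The existence of a least Herbrand model is deduced.
4. Completeness follows by a second argument by contradiction.

In this paper the four stages are replaced by one direct argument, under the same hypotheses. It quotes no result about Horn theories and treats definite clauses and goals together. I know of no published proof of the theorem other than that of [6]. The improvement over it is one of economy rather than a new method, since the central observation is due to van Emden and Kowalski [8] and has earlier roots [2, 4].

Section 2 fixes notation and Section 3 recalls the enlarged bottom set. Section 4 contains the proof and examines the role of the Horn assumption. Section 5 compares the proof with earlier work.

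## 2 Preliminaries

The setting is first-order logic without equality. Function symbols are allowed.

### 2.1 Clauses and clausal theories

Clauses are finite sets of literals, read as universally closed disjunctions, and clausal theories are finite sets of clauses. A clause is *Horn* when at most one of its literals is positive, and a theory is Horn when all its clauses are. Every Horn clause will be written

$$a \leftarrow b_1,\dots,b_n \qquad (n\ge 0).$$

For a goal, which has no positive literal, $a$ is the symbol $\mathit{false}$. This symbol belongs to no set of atoms.

The negation $\overline{E}$ of a clause $E$ is formed as in [6]. Each variable is exchanged with its own Skolem constant, and the complement of each resulting literal is taken as a unit clause. The proof uses only the fact that $\overline{E}$ consists of unit clauses, and so is Horn.

**Definition 1. Subsumption.** *For clauses $C$ and $D$, write $C\succeq D$ when $C\theta\subseteq D$ for some substitution $\theta$.*

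### 2.2 Herbrand models

The Herbrand base $HB(T)$ of a clausal theory $T$ is the set of ground atoms built from the symbols of $T$. One fixed constant is supplied if $T$ has none. A *ground instance* of a clause of $T$ will always mean one whose atoms lie in $HB(T)$.

A set $I\subseteq HB(T)$ *falsifies* a ground clause over $HB(T)$ when it contains the atom of every negative literal and of no positive literal. It is a *Herbrand model* of $T$ when it falsifies no ground instance of a clause of $T$. Thus $I$ does not falsify a ground Horn clause $a\leftarrow b_1,\dots,b_n$ exactly when

$$b_1,\dots,b_n\in I \quad\text{implies}\quad a\in I .$$

A clausal theory is satisfiable exactly when it has a Herbrand model. Indeed, the ground atoms true in any model form a Herbrand model, and a Herbrand model defines a model on the ground terms.

For satisfiable $T$, let $M(T)$ be the intersection of the non-empty family of all Herbrand models of $T$. No property of $M(T)$ is assumed beyond this definition.

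## 3 IE and the enlarged bottom set

The next two definitions are those of [6].

**Definition 2. Enlarged bottom set.** *Let $B$ be a Horn theory and $E$ a clause for which $F=B\cup\overline{E}$ is satisfiable. Put*

$$BOT(B,E)=\{a \mid a\in HB(F)\setminus M(F)\}\;\cup\;\{\neg a\mid a\in M(F)\}.$$

In words, $BOT(B,E)$ consists of the ground literals over $HB(F)$ that are false in $M(F)$.

**Definition 3. Derivation by IE.** *With $B$ and $E$ as above, IE derives a clause $H$ from $E$ under $B$ when $H\succeq H'$ for some clause $H'\subseteq BOT(B,E)$.*

*Example 1.* Take $B=\{p(c)\leftarrow\}$ and $E=(q\leftarrow)$. Then $M(F)=\{p(c)\}$ and $BOT(B,E)=\{q,\neg p(c)\}$. Hence IE derives $q\leftarrow p(x)$.

## 4 Completeness

The following is Theorem 2 of [6]. Neither $E$ nor $H$ need be Horn or function-free. When no Skolem constant occurs in $B$, $E$ or $H$, the conditions on satisfiability say that $B\not\models E$ and $B\cup\{H\}\models E$.

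**Theorem 1. Completeness of IE for Horn theories.** *Let $B$ be a Horn theory and let $E$ and $H$ be clauses. Suppose that $F=B\cup\overline{E}$ is satisfiable, that $G=F\cup\{H\}$ is unsatisfiable, and that $HB(G)=HB(F)$. Then IE derives $H$ from $E$ under $B$.*

**Proof.**

1. As $G$ is unsatisfiable and $HB(G)=HB(F)$, the set $M(F)$ falsifies a ground instance $D$ of some clause of $G$.
2. $M(F)$ falsifies no ground instance $a\leftarrow b_1,\dots,b_n$ of a clause of $F$: if $b_1,\dots,b_n$ lie in every Herbrand model of $F$, then so does $a$.
3. Hence $D$ is an instance of $H$, so $H\succeq D$. Every literal of $D$ is false in $M(F)$, so $D\subseteq BOT(B,E)$. ∎

Step 2 covers goals as well. Since $F$ has a Herbrand model and $\mathit{false}$ lies in none, the step says that the body atoms of a goal cannot all lie in $M(F)$.

The remainder of this section is not needed for the proof. It shows first that the Horn assumption cannot simply be removed.

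*Example 2.* **A non-Horn background theory.** Take $B=\{p(c)\vee p(d)\}$ and $E=(q\leftarrow)$, and apply Definitions 2 and 3 unchanged. Both $\{p(c)\}$ and $\{p(d)\}$ are Herbrand models of $F$, so $M(F)$ is empty and $BOT(B,E)$ has no negative literals. The clause $H=(q\leftarrow p(x))$ makes $F$ unsatisfiable without changing its Herbrand base, but is not derived.

In fact, when hypotheses may consist of several clauses, completeness is equivalent to the assertion made in step 2.

*Remark 1.* **The role of step 2.** Let $B$ be any clausal theory and $E$ a clause with $F=B\cup\overline{E}$ satisfiable, and apply Definitions 2 and 3 unchanged. The following are equivalent.

- (a) $M(F)$ falsifies no ground instance of a clause of $F$.
- (b) Whenever $\mathcal H$ is a clausal theory with $F\cup\mathcal H$ unsatisfiable and $HB(F\cup\mathcal H)=HB(F)$, IE derives at least one clause of $\mathcal H$.

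**Proof.** Given (a), steps 1 and 3 with $G=F\cup\mathcal H$ give (b). Now suppose that $M(F)$ falsifies a ground instance $D$ of a clause of $F$. Let $\mathcal H$ consist of the complements of the literals of $D$, each taken as a unit clause. Then $F\cup\mathcal H$ is unsatisfiable and has the same Herbrand base as $F$. Each of these complements is ground and true in $M(F)$, and so lies outside $BOT(B,E)$. No clause of $\mathcal H$ is derived, and (b) fails. ∎

## 5 Discussion

Muggleton [6] reaches completeness by way of intersections of arbitrary non-empty families of models, first for definite programs and then for Horn theories. The proof above needs only that the atoms common to *all* Herbrand models are closed under the clauses of $F$, which is modus ponens. Step 2 thereby replaces Theorem 1, Lemma 1 and Corollary 1 of [6]. Steps 1 and 3 are Muggleton's concluding argument, put in direct form.

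Step 2 is not new. It says that $M(F)$ is a model of $F$, and its justification is the model intersection argument of van Emden and Kowalski [8], specialised to the family of all models. The underlying idea goes back to McKinsey [4] and Horn [2]. It also appears in the term models of universal Horn theories [1] and, in another form, in Reiter's theorem that the closed world assumption is consistent for Horn databases [7]. Giving goals the head $\mathit{false}$ is a standard convention.

The gain is therefore in the length and directness of a self-contained proof. I do not claim to have simplified the classical observation itself, and a reader who takes least models of Horn theories for granted will find the last stage of [6] about as short as the proof above. Remark 1 suggests that little more can be removed, though it is not a lower bound on the length of proofs.

Muggleton asks whether the approach generalises to arbitrary clausal background theories. The proof gives a simple form of such a generalisation. Let $B$ be any clausal theory with $F$ satisfiable, and use any one Herbrand model $N$ of $F$ in place of $M(F)$ in Definition 2. Step 2 then holds by the choice of $N$, and steps 1 and 3 are unchanged, so the conclusion of Theorem 1 holds for the resulting bottom set under the same conditions on $G$. This set depends on $N$, and nothing is claimed about computing it or about soundness. A sound and complete procedure for full clausal theories, based on consequence finding, is given by Inoue [3].
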